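\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\PO}{\mathcal{P}(\Om)}
\newcommand{\PPO}{\mathcal{P}(\mathcal{P}(\Om))}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\VSW}{\mathrm{VSW}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

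\title{\textbf{Minimax Estimation of Meta-Measures\\ in Vertical Sliced Wasserstein Distance}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A distribution of distributions is usually observed through $N$ groups of $n$ points each. For the vertical sliced Wasserstein distance $\VSW_p$, Akbari et al.\ bound the error of the plug-in estimator by a multiple of $N^{-1/(2p)}+n^{-1/2}$, with a constant that can grow with the dimension. We show that the plug-in estimator is suboptimal and that the minimax risk has order
\[
D\Big(N^{-1/(2p)}+\frac1n+\frac1{\sqrt{n\log(eN)}}\Big),
\]
where $D$ is the diameter of the domain in the kernel metric. This holds for all $N,n\ge1$, all $p\in[1,\infty)$, and every admissible domain and kernel, with constants depending only on $p$. We also find the optimal rate for recovering the $N$ inner measures as an unordered family, and for estimating the distance between two meta-measures. The estimator replaces each projected sample mean by a signed measure whose expectation is more concentrated than the law of that mean.
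\end{abstract}

\section{Introduction and Related Work}

Grouped data, such as words in documents or points sampled from shapes, carry two levels of randomness. Inner measures $\mu_1,\dots,\mu_N$ are drawn from a \emph{meta-measure} $\bbP\in\PPO$, and only $n$ points from each $\mu_i$ are recorded. A single $\mu_i$ can be located only to accuracy $n^{-1/2}$. This paper asks how far below that level one can go when the target is $\bbP$.

\medskip\noindent\textbf{Plug-in rates for meta-measures.}
The hierarchical integral probability metrics of \citet{catalano} and the vertical sliced Wasserstein distance of \citet{akbari} both compare meta-measures through the laws of the integrals $\int f\dd\mu$. In $\VSW_p$, the test function $f$ is a Gaussian process. Let $\widetilde\bbP_{N,n}$ be the uniform measure on the $N$ empirical inner measures. The sample complexity theorem of \citet[Thm.~3.7]{akbari} gives
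\begin{equation}\label{eq:old}
\big(\E\,\VSW_p^p(\widetilde\bbP_{N,n},\bbP)\big)^{1/p}\le C_p\,\Lambda_p^{1/p}\big(N^{-1/(2p)}+n^{-1/2}\big),
\qquad \Lambda_p=\E\|f\|_\infty^p .
\end{equation}
The first term is the usual worst-case rate for sliced distances under one level of sampling; see \citet{manole} and \citet{tran} for the minimax theory in that setting. We are concerned with the second term and with the factor $\Lambda_p^{1/p}$.

\medskip\noindent\textbf{Mixtures of coins.}
When $\Om$ has two points, the problem is to estimate the mixing law of a binomial mixture, and for $\W_1$ the rate $n^{-1/2}$ is known to be improvable. \citet{li} and \citet{tian} reach the optimal order $1/n$ when $N$ is exponential in $n$. \citet{vinayak} prove that the optimal order is $(n\log N)^{-1/2}$ for $\log N\lesssim n\lesssim N^{2/9-\epsilon}$, and suggest that local moment matching should attain it for $n\ll N$. Their range was enlarged by \citet{hanshiragur} and by \citet{musco}. Recently, \citet{lee} found the minimax rates for a different target, the value of a smooth mixing density at a point.

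\medskip\noindent\textbf{We determine the minimax risk in $\VSW_p$} on every compact domain and for all sample sizes. Our contributions are as follows.
\begin{enumerate}
\item We replace $n^{-1/2}$ in \eqref{eq:old} by $n^{-1}+(n\log(eN))^{-1/2}$, using a new estimator. We also replace $\Lambda_p^{1/p}$ by the kernel diameter $D$, which is at most $\sqrt2$ for a Gaussian RBF kernel in any dimension. The bound is optimal for each kernel, up to a factor depending only on $p$ (Theorem~\ref{thm:main}).
\item For fixed $\mu_1,\dots,\mu_N$, we find the minimax risk of estimating $\frac1N\sum_i\delta_{\mu_i}$. As $n\to\infty$, it is $o(n^{-1/2})$ exactly when $N/\sqrt n\to\infty$ (Theorem~\ref{thm:inner}).
\item We deduce the optimal rate for estimating $\VSW_p(\bbP,\bbQ)$, and show that the law of $n$ exchangeable observations determines their mixing measure to within order $D/n$ (Corollaries~\ref{cor:distance} and~\ref{cor:moments}).
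\end{enumerate}

The closest work in method is that of \citet{li} and \citet{vinayak}. From them we take the use of Jackson-type polynomial approximation, and from the latter the principle that degree $m$ costs a factor $e^{O(m^2/n)}$ in variance. Three further steps are needed here. We prove a variance bound that has no polynomial prefactor in $n$ and holds for any inner law on $[0,1]$. We cut each slice into layers, because a direct reduction to coins would pay for $\|f\|_\infty$. Finally, we confine the estimated quantiles to a window around the plug-in quantiles, which turns an estimate of distribution functions into a sharp $\W_p$ estimate. To our knowledge the upper bounds for $p>1$ are new even for coins.

The lower bound in Theorem~\ref{thm:main} follows the moment-matching arguments of \citet{tian} and \citet{vinayak}, and is included for completeness. The lower bound in Theorem~\ref{thm:inner} applies that idea in many intervals at once. It is analogous to the result of \citet{hjw} on sorted discrete distributions, where a logarithmic gain also appears past a threshold.

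\section{Background and standing assumptions}\label{sec:background}

\paragraph{Spaces.} The domain $\Om$ is a compact metric space with at least two points, and $\PO$ and $\PPO$ carry their weak topologies. We write $c,C$ for positive absolute constants and $C_p,C_r$ for constants depending only on the subscript. Their values may change from line to line. For a complex random variable, $\Var W=\E|W-\E W|^2$.

\begin{assumption}\label{ass}
As in \citet{akbari}, $\kappa$ is a continuous, positive definite, universal kernel on $\Om$, and the centered Gaussian process with covariance $\kappa$ has a continuous version. Its law on $C(\Om)$ is denoted by $\sigma$.
\end{assumption}

The \emph{kernel diameter} is
\[
D:=\max_{x,y\in\Om}d_\kappa(x,y)>0,\qquad d_\kappa(x,y)^2:=\kappa(x,x)-2\kappa(x,y)+\kappa(y,y).
\]

\paragraph{Vertical slicing.} With $P_f(\mu)=\int f\dd\mu$, the distance of \citet{akbari} is
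\[
\VSW_p^p(\bbP,\bbQ)=\int \W_p^p\big((P_f)_\#\bbP,(P_f)_\#\bbQ\big)\dd\sigma(f).
\]
They prove that $(\PPO,\VSW_p)$ is a compact metric space (their Theorem~3.3 and Proposition~3.5). Fix $x_0\in\Om$ and put $\bar f=f-f(x_0)$. Let $\cT(\bbP)(f,\cdot)$ be the quantile function of $(P_{\bar f})_\#\bbP$. This is a centered form of their quantile embedding. Since $\W_p$ on $\R$ is translation invariant and equals the $L^p$ distance between quantile functions,
\begin{equation}\label{eq:iso}
\VSW_p(\bbP,\bbQ)=\|\cT(\bbP)-\cT(\bbQ)\|_{L^p(\sigma\otimes\lambda)},
\end{equation}
where $\lambda$ is Lebesgue measure on $(0,1)$. Replacing $\kappa$ by $\kappa/D^2$ divides $\VSW_p$ by $D$. \emph{In all constructions and proofs we therefore take $D=1$.}

\begin{lemma}\label{lem:tails}
Let $D=1$, $\mu\in\PO$ and $(f,X)\sim\sigma\otimes\mu$. If $W$ is one of $\pm\bar f(X)$ and $\pm P_{\bar f}(\mu)$, then $\Pr(W\ge s)\le e^{-s^2/2}$ for all $s\ge0$.
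\end{lemma}

\paragraph{Sampling.} Given $\mu_1,\dots,\mu_N$, the data are independent points $x_{ij}\sim\mu_i$, for $i\le N$ and $j\le n$. In the \emph{fixed design} the $\mu_i$ are arbitrary and deterministic. In the \emph{two-stage model} they are i.i.d.\ from $\bbP$. We write
\[
\widehat\mu_i=\frac1n\sum_j\delta_{x_{ij}},\qquad
\bbP_N=\frac1N\sum_i\delta_{\mu_i},\qquad
\widetilde\bbP_{N,n}=\frac1N\sum_i\delta_{\widehat\mu_i}.
\]
We use the Marcinkiewicz--Zygmund inequality in the following form: for i.i.d.\ real $W_1,\dots,W_k$ and $r\ge2$,
\begin{equation}\label{eq:mz}
\E\Big|\frac1k\sum_jW_j-\E W_1\Big|^r\le C_r\,k^{-r/2}\,\E|W_1|^r .
\end{equation}

\paragraph{Unbiased estimation of polynomials.} Let $e_j$ be the $j$th elementary symmetric polynomial in $k$ variables. To a complex polynomial $Q(\theta)=\sum_{j\le k}c_j\theta^j$ we associate the U-statistic
\[
U_k[Q](y)=\sum_{j=0}^kc_j\binom kj^{-1}e_j(y),\qquad y\in[0,1]^k.
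\]
Put $\vartheta(\varphi)=(1-\cos\varphi)/2$. The next lemma is the basic variance estimate.

\begin{lemma}\label{lem:var}
Let $1\le m\le k$ and $a=73m^2/k$. Let $Q$ have degree at most $m$, and set $\Phi=Q\circ\vartheta$ on $\R$. If $Y=(Y_1,\dots,Y_k)$ has i.i.d.\ entries in $[0,1]$ with mean $\theta$, then $U=U_k[Q](Y)$ satisfies
\[
\E U=Q(\theta),\qquad \E|U|^2\le e^{a}\|\Phi\|_\infty^2,\qquad \Var U\le\frac{73e^a}{k}\|\Phi'\|_\infty^2 .
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:background}.

\section{Our method: Debiased vertical slices}\label{sec:method}

On the slice $f$, the plug-in estimator represents group $i$ by a point mass at $P_f(\widehat\mu_i)$. The expectation of this point mass is a probability measure of width about $n^{-1/2}$, and averaging over groups does not reduce that width. We use instead a \emph{signed} measure whose expectation is a probability measure of width $1/(A\sqrt n)$. Its variance is of order $e^{CA^2}$, and averaging over groups does reduce the variance.

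\subsection{Construction, bias, and variance}

Fix a smooth real even function $\chi$, compactly supported in $(-\frac12,\frac12)$ and equal to $1$ on $[-\frac14,\frac14]$. For an integer $m\ge1$, let $\xi_m$ have the density
\[
J_m(\psi)=\frac{\big|\sum_{j\in\mathbb Z}\chi(j/m)e^{\ii j\psi}\big|^2}{2\pi\sum_{j\in\mathbb Z}\chi(j/m)^2}
\]
on $[-\pi,\pi]$. This is an even trigonometric polynomial of degree at most $m$. For $\theta=\vartheta(\varphi)$ with $\varphi\in[0,\pi]$, let $K^m_\theta$ be the law of $\vartheta(\varphi+\xi_m)$. The function $\varphi\mapsto J_m(\psi-\varphi)+J_m(\psi+\varphi)$ is an even trigonometric polynomial, so it equals $H_\psi(\vartheta(\varphi))$ for an algebraic polynomial $H_\psi$ of degree at most $m$. For $k\ge m$ and $y\in[0,1]^k$, define a signed measure $M^{m,k}_y$ on $[0,1]$ by
\begin{equation}\label{eq:M}
\int g\dd M^{m,k}_y=\int_0^\pi g(\vartheta(\psi))\,U_k[H_\psi](y)\dd\psi .
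\end{equation}
We write $M^\wedge(t)=\int e^{\ii ts}\dd M(s)$ for the Fourier transform.

\begin{lemma}\label{lem:kernel}
Let $m,k,a,Y,\theta$ be as in Lemma~\ref{lem:var}, and let $M=M_Y^{m,k}$.
(i) $M$ has total mass one and $\E M=K^m_\theta$.
(ii) If $S\sim K^m_\theta$ and $r\ge1$, then $(\E|S-\theta|^r)^{1/r}\le C_r(\sqrt\theta/m+1/m^2)$.
(iii) For $t\in\R$, $\E|M^\wedge(t)|^2\le e^a$ and $\Var M^\wedge(t)\le19e^at^2/k$.
\end{lemma}

The factor $\sqrt\theta$ in (ii) means that a rarely occupied layer of $\bar f$ can be handled with a low degree and few observations. This leads to the following definition.

\begin{definition}\label{def:est}
Put $\widetilde q=\cT(\widetilde\bbP_{N,n})$ and
\[
A_*=\min\Big\{\frac{\sqrt n}{16},\ \Big(\frac{\log_+(N/\sqrt n)}{5000}\Big)^{1/2}\Big\}.
\]
If $A_*<2$, set $\widehat q=\widetilde q$. Otherwise let $B=\lfloor\log_2A_*\rfloor$, $A=2^B$ and $R=A/\sqrt n$, and proceed as follows.
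\begin{enumerate}
\item \emph{Layers.} Let $h_l(y)=\min\{1,(y-l+1)_+\}$ and $z(y)=\operatorname{sign}(y)(|y|-B)_+$, so that
\begin{equation}\label{eq:layers}
y=z(y)+\sum_{l=1}^B\sum_{\tau=\pm1}\tau\,h_l(\tau y).
\end{equation}
Put $n_l=\lfloor2^{-l-2}n\rfloor$ and $m_l=\lceil2^{-l}A\sqrt n\rceil$. Choose disjoint sets $I_{l,\tau}\subset\{1,\dots,n\}$ of size $n_l$, and let $I_0$ consist of the remaining indices.
\item \emph{Signed measures.} For $f\in C(\Om)$ and $i\le N$, let $M_{i,l,\tau}$ be the image under $s\mapsto\tau s$ of $M_y^{m_l,n_l}$, where $y=(h_l(\tau\bar f(x_{ij})))_{j\in I_{l,\tau}}$. Let $Z_i$ be the average of $z(\bar f(x_{ij}))$ over $j\in I_0$. Let $M_i$ be the convolution of $\delta_{Z_i}$ with all $2B$ measures $M_{i,l,\tau}$, and put
\[
\widehat F_f(s)=\frac1N\sum_{i=1}^NM_i\big((-\infty,s]\big).
\]
\item \emph{Quantiles.} Set
\begin{equation}\label{eq:qhat}
\widehat q(f,u)=\widetilde q(f,u)-R+\int_{\widetilde q(f,u)-R}^{\widetilde q(f,u)+R}\mathbf 1\{\widehat F_f(s)<u\}\dd s .
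\end{equation}
\end{enumerate}
In both cases, fix an ordered finite $(1/n)$-net of $(\PPO,\VSW_p)$. The estimator $\bbP^\star$ is the first element $\bbQ$ of this net that minimizes $\|\widehat q-\cT(\bbQ)\|_{L^p(\sigma\otimes\lambda)}$.
\end{definition}

The function $\widehat F_f$ need not be monotone. Formula \eqref{eq:qhat} is the rearrangement of \citet{chernozhukov}, restricted to a window around $\widetilde q$. The conditions $m_l\le n_l$ and $|I_0|\ge n/2$ are checked in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:bv}
Consider the fixed design with $D=1$ and $A_*\ge2$. For each $f$, $F_f:=\E\widehat F_f$ is the distribution function of a probability measure. Its quantile function $q^\circ(f,\cdot)$ satisfies, for every $r\ge1$,
\begin{equation}\label{eq:bias}
\|q^\circ-\cT(\bbP_N)\|_{L^r(\sigma\otimes\lambda)}\le\frac{C_r}{A\sqrt n}.
\end{equation}
Moreover,
\begin{equation}\label{eq:variance}
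\int\E\|\widehat F_f-F_f\|_{L^2(\R)}^2\dd\sigma(f)\le\frac{e^{-2A^2}}{n}.
\end{equation}
\end{proposition}

\subsection{Computation}

The field $\widehat q$ is explicit, is computed one slice at a time, and does not depend on $p$. The measure $M_y^{m,k}$ depends on $y$ only through $e_1(y),\dots,e_m(y)$, which take $O(km)$ arithmetic operations. The search over a net serves only to return an element of $\PPO$, and we do not claim that it is efficient. It is not needed for estimating distances (Corollary~\ref{cor:distance}).

\subsection{Statistical properties}

Define
\[
\eps_{N,n}=\frac1n+\frac1{\sqrt{n\log(e+N/\sqrt n)}},
\qquad
r_p(N,n)=N^{-1/(2p)}+\frac1n+\frac1{\sqrt{n\log(eN)}} .
\]
The statements below hold under Assumption~\ref{ass} for all $N,n\ge1$ and $p\in[1,\infty)$. Infima are over all measurable $\PPO$-valued functions $\widehat\bbQ$ of the data.

\begin{theorem}[Minimax rate]\label{thm:main}
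In the two-stage model,
\[
c\,D\,r_p(N,n)\le\inf_{\widehat\bbQ}\sup_{\bbP}\E\,\VSW_p(\widehat\bbQ,\bbP)
\le\sup_{\bbP}\big(\E\,\VSW_p^p(\bbP^\star,\bbP)\big)^{1/p}\le C_p\,D\,r_p(N,n).
\]
The constants $c$ and $C_p$ do not depend on $\Om$ or $\kappa$.
\end{theorem}

The upper bound comes from a sharp result about the inner level alone.

\begin{theorem}[Minimax inner rate]\label{thm:inner}
In the fixed design,
\[
c\,D\,\eps_{N,n}\le\inf_{\widehat\bbQ}\sup_{\mu_1,\dots,\mu_N}\E\,\VSW_p(\widehat\bbQ,\bbP_N)
\le\sup_{\mu_1,\dots,\mu_N}\big(\E\,\VSW_p^p(\bbP^\star,\bbP_N)\big)^{1/p}\le C_p\,D\,\eps_{N,n}.
\]
\end{theorem}

No refinement of the analysis behind \eqref{eq:old} could give these rates, as the next statement shows.

\begin{proposition}[Risk of the plug-in]\label{prop:plugin}
In the two-stage model, $\sup_\bbP\E\,\VSW_p(\widetilde\bbP_{N,n},\bbP)$ lies between $c$ and $C_p$ times $D(N^{-1/(2p)}+n^{-1/2})$.
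\end{proposition}

\begin{remark}[Comparison with \eqref{eq:old}]
As $n\to\infty$, the plug-in estimator is rate optimal if and only if $N=O(n^p)$. It loses a factor $\sqrt{\log n}$ when $N\asymp n^\beta$ with $\beta>p$, and a factor $\sqrt n$ when $\log N\gtrsim n$. The gain in the constant is present at all sample sizes. For $\kappa(x,y)=e^{-|x-y|^2/2}$ on $[0,1]^d$ we have $D\le\sqrt2$, whereas Sudakov's inequality on the $2^d$ vertices gives $\Lambda_p^{1/p}\ge c\sqrt d$.
\end{remark}

\begin{remark}[Faster outer rates]
By Theorem~\ref{thm:inner}, $\E\,\VSW_p(\bbP^\star,\bbP)\le\E\,\VSW_p(\bbP_N,\bbP)+C_pD\eps_{N,n}$ for each $\bbP$. Under the density condition of \citet[Rem.~C.2]{akbari}, the first term is $O(N^{-1/2})$ for $p=2$. Their rate $N^{-1/2}+n^{-1/2}$ then improves to $N^{-1/2}+\eps_{N,n}$.
\end{remark}

\begin{corollary}[Estimating the distance]\label{cor:distance}
Let $\bbP$ and $\bbQ$ be observed independently in the two-stage model with sizes $(N,n)$ and $(N',n')$. The minimax expected absolute error for estimating $\VSW_p(\bbP,\bbQ)$ lies between $c$ and $C_p$ times
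\[
D\big(r_p(N,n)+r_p(N',n')\big).
\]
For $D=1$ the upper bound is attained by $\|\widehat q_\bbP-\widehat q_\bbQ\|_{L^p(\sigma\otimes\lambda)}$. Replacing $\sigma$ by $L$ independent slices adds at most $C_pL^{-1/(2p)}$ to this bound.
\end{corollary}

\begin{corollary}[Identification from $n$ observations]\label{cor:moments}
The supremum of $\VSW_p(\bbP,\bbQ)$ over all pairs with $\int\mu^{\otimes n}\dd\bbP(\mu)=\int\mu^{\otimes n}\dd\bbQ(\mu)$ lies between $cD/n$ and $C_pD/n$.
\end{corollary}

The upper bounds are proved in Appendix~\ref{app:upper}. The lower bounds, Proposition~\ref{prop:plugin} and the corollaries are proved in Appendix~\ref{app:lower}.

\section{Conclusion and Future work}

The minimax risk of estimating a meta-measure in $\VSW_p$ depends on the domain and the kernel only through $D$, up to a factor depending on $p$. In this sense no domain is harder than a two-point one. On two points $\VSW_p$ is a multiple of $\W_p$, so our theorems also give the $\W_p$ minimax rates for binomial mixtures at all sample sizes.

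These are statements about rates. We have not optimized the numerical constants, and with those of Definition~\ref{def:est} the correction becomes active only for impractically large $N$. A data-driven choice of $A$, an efficient substitute for the net, and the treatment of unequal group sizes are left open.

\appendix

\section{Background}\label{app:background}

\begin{proof}[Proof of Lemma~\ref{lem:tails}]
For each $x$, $\bar f(x)$ is centered Gaussian with variance $d_\kappa(x,x_0)^2\le1$. The variable $P_{\bar f}(\mu)$ is a continuous linear functional of $f$, hence centered Gaussian, and its variance is at most $1$ by Jensen's inequality. Apply the Gaussian tail bound, conditionally on $X$ in the first case.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
\emph{Step 1 (orthogonal expansion).} A symmetric function that is affine in each variable is a linear combination of $e_0,\dots,e_k$, so it is determined by its values on the diagonal. Therefore
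\[
U_k[Q](y)=\sum_{j=0}^k\frac{Q^{(j)}(\theta)}{j!}\binom kj^{-1}e_j(y_1-\theta,\dots,y_k-\theta),
\]
since both sides equal $Q(s)$ at $y=(s,\dots,s)$. For $y=Y$, the terms are orthogonal and $\E\,e_j(Y-\theta)^2=\binom kj(\Var Y_1)^j$. This is the classical variance computation for U-statistics \citep{hoeffding}. As $\Var Y_1\le v:=\theta(1-\theta)$, we get $\E U=Q(\theta)$ and
\begin{equation}\label{eq:hoeff}
\Var U\le\sum_{j=1}^k\binom kj^{-1}b_j^2,\qquad b_j:=\frac{|Q^{(j)}(\theta)|\,v^{j/2}}{j!}.
\end{equation}
If $v=0$ we are done. Otherwise write $\theta=\vartheta(\varphi)$ with $\varphi\in(0,\pi)$, so that $\sin\varphi=2\sqrt v$.

\emph{Step 2 (change of variable).} Given $w\in\mathbb C$, choose $\zeta$ with $\vartheta(\zeta)=w$ and $\operatorname{Re}\zeta\in[0,\pi]$. From $|\sin(x+\ii y)|^2=\sin^2x+\sinh^2y$ and the concavity of $\sin$ on $[0,\pi]$,
\[
\Big|\sin\frac{\zeta+\varphi}2\Big|\ge\frac{\sin\varphi}2=\sqrt v,
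\qquad
\Big|\sin\frac{\zeta-\varphi}2\Big|\ge\frac{|\zeta-\varphi|}{\pi}.
\]
The product of the two left sides is $|w-\theta|$. Hence $|\zeta-\varphi|\le\pi|w-\theta|/\sqrt v$.

\emph{Step 3 (Cauchy estimates).} By the maximum principle, a trigonometric polynomial $\Psi$ of degree at most $m$ satisfies $|\Psi(\zeta)|\le\|\Psi\|_\infty e^{m|\operatorname{Im}\zeta|}$. Apply this to $\Phi$ and $\Phi'$. On the circle $|w-\theta|=\rho\sqrt v/\pi$, Step~2 gives
\[
|Q(w)|\le e^{m\rho}\|\Phi\|_\infty,\qquad|Q(w)-Q(\theta)|\le\rho\,e^{m\rho}\|\Phi'\|_\infty .
\]
Cauchy's estimate with $\rho=j/m$ yields
\[
b_j\le\Big(\frac{e\pi m}j\Big)^j\min\Big\{\|\Phi\|_\infty,\ \frac jm\|\Phi'\|_\infty\Big\},\qquad j\ge1.
\]
Since $\binom kj\ge(k/j)^j$ and $e^2\pi^2<73$, the $j$th term in \eqref{eq:hoeff} is at most $(a/j)^j$ times the square of this minimum. Using $j^j\ge j!$ we obtain $\E|U|^2=|Q(\theta)|^2+\Var U\le e^a\|\Phi\|_\infty^2$. Using $j^{j-2}\ge(j-1)!$ we obtain
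\[
\Var U\le\frac{\|\Phi'\|_\infty^2}{m^2}\sum_{j\ge1}\frac{a^j}{(j-1)!}=\frac{73e^a}k\|\Phi'\|_\infty^2.\qedhere
\]
\end{proof}

\section{Proofs of the Upper Bounds in Section~\ref{sec:method}}\label{app:upper}

By \eqref{eq:M}, $M_y^{m,k}$ is a linear combination of $m+1$ fixed finite signed measures, with coefficients polynomial in $y$. Its total variation is thus bounded uniformly in $y\in[0,1]^k$, and $\widehat F$ and $\widehat q$ are jointly measurable in all their arguments. This justifies the uses of Fubini's theorem below.

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
(i) For bounded Borel $g$, periodicity and evenness give
\[
Q_g(\theta):=\int g\dd K_\theta^m=\int_0^\pi g(\vartheta(\psi))H_\psi(\theta)\dd\psi .
\]
Thus $Q_g$ is a polynomial of degree at most $m$, and $\int g\dd M=U_k[Q_g](Y)$ by linearity. This equals $1$ for $g=1$, and has mean $Q_g(\theta)$ by Lemma~\ref{lem:var}.

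(ii) Let $r$ be a positive integer. The $r$th finite difference of the sequence $\chi(j/m)$ has at most $m+r+1$ nonzero terms, each at most $m^{-r}\|\chi^{(r)}\|_\infty$ in modulus. Also $\sum_j\chi(j/m)^2\ge m/4$. Parseval's identity gives $\E|1-e^{\ii\xi_m}|^{2r}\le C_rm^{-2r}$. Since $|\psi|\le\frac\pi2|1-e^{\ii\psi}|$ on $[-\pi,\pi]$, it follows that $(\E|\xi_m|^r)^{1/r}\le C_r/m$ for every real $r\ge1$. Now $|\vartheta'(\varphi)|=\sqrt{\theta(1-\theta)}$ and $|\vartheta''|\le\frac12$, so
\[
|\vartheta(\varphi+\xi_m)-\theta|\le\sqrt\theta\,|\xi_m|+\xi_m^2/4,
\]
which proves (ii).

(iii) Apply Lemma~\ref{lem:var} to $Q_g$ with $g(s)=e^{\ii ts}$. Here $\Phi(\varphi)=\E e^{\ii t\vartheta(\varphi+\xi_m)}$, so $\|\Phi\|_\infty\le1$ and $\|\Phi'\|_\infty\le|t|/2$.
\end{proof}

\paragraph{Block sizes.} Suppose $A_*\ge2$. For $1\le l\le B$ we have $2^l\le A\le\sqrt n/16$. The quantities rounded in the definitions of $m_l$ and $n_l$ are therefore at least $1$, and
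\[
m_l\le2^{1-l}A\sqrt n\le2^{-l-3}n\le n_l .
\]
Also $2\sum_ln_l\le n/2$, so the blocks exist and $|I_0|\ge n/2$. Summing geometric series gives
\begin{equation}\label{eq:sums}
\sum_{l,\tau}\frac{m_l^2}{n_l}\le64A^2,\qquad\sum_{l,\tau}\frac1{n_l}\le\frac{32A}n .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:bv}]
\emph{Mean.} Fix $i$ and $f$, and put $\theta_{l,\tau}=\int h_l(\tau\bar f)\dd\mu_i$. The convolution factors of $M_i$ use disjoint blocks and are independent. By Lemma~\ref{lem:kernel}(i), $\E M_i$ is the law of
\[
S_i=Z_i+\sum_{l,\tau}\tau S_{l,\tau},\qquad S_{l,\tau}\sim K^{m_l}_{\theta_{l,\tau}},
\]
with independent summands. So $F_f$ is the distribution function of the uniform mixture of the laws of $S_1,\dots,S_N$.

\emph{Bias.} We may assume $r\ge2$. Let now $f\sim\sigma$, and let $\|\cdot\|_r$ be the $L^r$ norm over $f$ and $S_i$. Coupling the $i$th mixture component with the atom $P_{\bar f}(\mu_i)$, we see that it suffices to prove $\|S_i-P_{\bar f}(\mu_i)\|_r\le C_r/(A\sqrt n)$. By \eqref{eq:layers},
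\[
S_i-P_{\bar f}(\mu_i)=\Big(Z_i-\int z(\bar f)\dd\mu_i\Big)+\sum_{l,\tau}\tau\,(S_{l,\tau}-\theta_{l,\tau}).
\]
For $X\sim\mu_i$ independent of $f$, Lemma~\ref{lem:tails} gives $\Pr(|z(\bar f(X))|>s)\le2e^{-B^2/2}e^{-s^2/2}$. Apply \eqref{eq:mz} conditionally on $f$ and integrate. The first term then has norm at most
\[
C_rn^{-1/2}e^{-B^2/(2r)}\le C_rn^{-1/2}2^{-B}=\frac{C_r}{A\sqrt n}.
\]
Since $0\le\theta_{l,\tau}\le1$, Lemma~\ref{lem:tails} also gives $\E_\sigma\theta_{l,\tau}^{r/2}\le\E_\sigma\theta_{l,\tau}\le e^{-(l-1)^2/2}$. By Lemma~\ref{lem:kernel}(ii), the sum has norm at most
\[
C_r\sum_{l=1}^B\Big(\frac{2^le^{-(l-1)^2/(2r)}}{A\sqrt n}+\frac{4^l}{A^2n}\Big)
\le\frac{C_r}{A\sqrt n}+\frac{C_r}n\le\frac{C_r}{A\sqrt n}.
\]
This proves \eqref{eq:bias}.

\emph{Variance.} For independent complex variables $W_j$, telescoping gives
\[
\Var\prod_jW_j=\prod_j\E|W_j|^2-\prod_j|\E W_j|^2\le\sum_j\Var W_j\prod_{j'\ne j}\E|W_{j'}|^2 .
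\]
Fix $f$ and apply this to $M_i^\wedge(t)=e^{\ii tZ_i}\prod_{l,\tau}M_{i,l,\tau}^\wedge(t)$. The first factor has modulus one and variance at most $t^2\Var Z_i\le2t^2v_i(f)/n$, where $v_i(f)=\int\bar f^2\dd\mu_i$. For the other factors use Lemma~\ref{lem:kernel}(iii) and \eqref{eq:sums}. Since the variance is also at most the second moment, we obtain
\[
\Var M_i^\wedge(t)\le e^{4672A^2}\min\Big\{1,\ \frac{(608A+2v_i(f))\,t^2}n\Big\}.
\]
As $\E_\sigma v_i\le1$, the $\sigma$-average of the minimum is at most $\min\{1,610At^2/n\}$.

For fixed $f$, the signed measure $N^{-1}\sum_i(M_i-\E M_i)$ has compact support and mass zero, and its distribution function is $\widehat F_f-F_f$. Plancherel's identity and the independence of the groups give
\[
\E\|\widehat F_f-F_f\|_{L^2(\R)}^2=\frac1{2\pi N^2}\sum_{i=1}^N\int_\R\frac{\Var M_i^\wedge(t)}{t^2}\dd t .
\]
Because $\int_\R\min\{t^{-2},\beta\}\dd t=4\sqrt\beta$ and $16\sqrt A\le e^{A^2}$ for $A\ge2$, the left side of \eqref{eq:variance} is at most
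\[
\frac{2e^{4672A^2}}{\pi N}\sqrt{\frac{610A}n}\le\frac1n\cdot\frac{\sqrt n}N\,e^{4673A^2}.
\]
Finally $\sqrt n/N\le e^{-5000A^2}$, by the choice of $A$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:inner}]
Put $q=\cT(\bbP_N)$. In this proof, $\|\cdot\|_r$ and $\Pr$ refer to the product of the law of the data with $\sigma\otimes\lambda$. We show that
\begin{equation}\label{eq:field}
\|\widehat q-q\|_p\le C_p\,\eps_{N,n}.
\end{equation}

\emph{Step 1 (plug-in quantiles).} Couple $\widehat\mu_i$ with $\mu_i$ and apply \eqref{eq:mz} for fixed $f$. With Lemma~\ref{lem:tails}, this gives for every $r\ge1$
\begin{equation}\label{eq:pilot}
\|\widetilde q-q\|_r\le C_rn^{-1/2},\qquad\|\widetilde q\|_r\le C_r .
\end{equation}
By the definition of $A_*$,
\[
\max\{1,A_*\}\ge c\min\big\{\sqrt n,\ \sqrt{\log(e+N/\sqrt n)}\big\}.
\]
If $A_*<2$, then \eqref{eq:field} follows from \eqref{eq:pilot}. If $A_*\ge2$, then $A\ge A_*/2$, and it suffices to prove $\|\widehat q-q\|_p\le C_p/(A\sqrt n)$.

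\emph{Step 2 (the window).} Define $\check q$ by \eqref{eq:qhat} with $F_f$ in place of $\widehat F_f$. Since $F_f(s)<u$ if and only if $s<q^\circ(f,u)$, the value $\check q$ is the point of $[\widetilde q-R,\widetilde q+R]$ nearest to $q^\circ$. Hence
\[
|\check q-q^\circ|=(|q^\circ-\widetilde q|-R)_+\le|q^\circ-\widetilde q|^2/R .
\]
By \eqref{eq:bias} and \eqref{eq:pilot}, $\|q^\circ-\widetilde q\|_{2p}\le C_pn^{-1/2}$. So $\|\check q-q^\circ\|_p\le C_p/(nR)=C_p/(A\sqrt n)$. Using \eqref{eq:bias} again,
\[
\|\check q-q\|_p\le\frac{C_p}{A\sqrt n}.
\]

\emph{Step 3 (fluctuations).} Let $\Delta=|\widehat q-\check q|$. Then $\Delta\le2R$, and $R\le1$. For every $s$,
\[
\int_0^1\big|\mathbf 1\{\widehat F_f(s)<u\}-\mathbf 1\{F_f(s)<u\}\big|\dd u\le|\widehat F_f(s)-F_f(s)|.
\]
When $|\widetilde q|\le A^2$, the window lies in $[-A^2-1,A^2+1]$, an interval of length at most $4A^2$. The Cauchy--Schwarz inequality, \eqref{eq:variance}, and Markov's inequality with \eqref{eq:pilot} now give
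\begin{align*}
\|\Delta\|_1&\le2A\int\E\|\widehat F_f-F_f\|_{L^2(\R)}\dd\sigma(f)+2R\Pr(|\widetilde q|>A^2)\\
&\le2Re^{-A^2}+C_pRA^{-2p}\le C_pRA^{-2p}.
\end{align*}
Consequently
\[
\|\Delta\|_p^p\le(2R)^{p-1}\|\Delta\|_1\le C_p(R/A^2)^p=C_p(A\sqrt n)^{-p}.
\]
Together with Step~2, this proves \eqref{eq:field}.

\emph{Step 4 (projection).} The net contains a point within $1/n$ of $\bbP_N$. By \eqref{eq:iso} and the minimality of $\bbP^\star$,
\[
\VSW_p(\bbP^\star,\bbP_N)\le2\|\widehat q-q\|_{L^p(\sigma\otimes\lambda)}+1/n .
\]
Take the $L^p$ norm over the data and use \eqref{eq:field}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
\emph{Outer term.} For real $x,y$ we have $|x-y|^p\le2^{p-1}\big|x|x|^{p-1}-y|y|^{p-1}\big|$. Applied to quantile functions, this gives the classical bound \citep[Sec.~7]{bobkov}
\[
\W_p^p(\alpha,\beta)\le p\,2^{p-1}\int_\R|s|^{p-1}|F_\alpha(s)-F_\beta(s)|\dd s,
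\]
where $F_\alpha,F_\beta$ are the distribution functions. Take $\alpha=(P_{\bar f})_\#\bbP$ and $\beta=(P_{\bar f})_\#\bbP_N$. For fixed $f$,
\[
\E|F_\alpha(s)-F_\beta(s)|^2=\frac{F_\alpha(s)(1-F_\alpha(s))}N\le\frac1N\,\bbP\{\mu:|P_{\bar f}(\mu)|\ge|s|\}.
\]
By Lemma~\ref{lem:tails}, the $\sigma$-average of the right side is at most $2e^{-s^2/2}/N$. Jensen's inequality then gives
\begin{equation}\label{eq:outer}
\E\,\VSW_p^p(\bbP_N,\bbP)\le\frac{C_p}{\sqrt N}\int_\R|s|^{p-1}e^{-s^2/4}\dd s\le\frac{C_p}{\sqrt N}.
\end{equation}

\emph{Inner term.} Apply the upper bound of Theorem~\ref{thm:inner} conditionally on $\mu_1,\dots,\mu_N$. With \eqref{eq:outer} and Minkowski's inequality,
\[
\big(\E\,\VSW_p^p(\bbP^\star,\bbP)\big)^{1/p}\le C_p\big(N^{-1/(2p)}+\eps_{N,n}\big).
\]
If $N<n$, then $\eps_{N,n}\le2n^{-1/2}\le2N^{-1/(2p)}$. If $N\ge n$, then $\log(e+N/\sqrt n)\ge\log(e+\sqrt N)\ge\frac13\log(eN)$. In both cases $\eps_{N,n}\le2r_p(N,n)$.
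\end{proof}

\section{Lower Bounds and Consequences}\label{app:lower}

Choose $y_0,y_1\in\Om$ with $d_\kappa(y_0,y_1)=D=1$, and put $\nu_\theta=(1-\theta)\delta_{y_0}+\theta\delta_{y_1}$. For $G\in\mathcal P([0,1])$, let $\bbP^G$ be the law of $\nu_\theta$ when $\theta\sim G$. Sampling from $\nu_\theta$ amounts to tossing a coin with bias $\theta$. We have $P_f(\nu_\theta)=f(y_0)+\theta(f(y_1)-f(y_0))$, and $f(y_1)-f(y_0)$ is standard normal. Hence
\begin{equation}\label{eq:coin}
\VSW_p(\bbP^G,\bbP^H)=\gamma_p\,\W_p(G,H),\qquad\gamma_p:=\big(\E|\mathcal N(0,1)|^p\big)^{1/p}\ge\sqrt{2/\pi}.
\end{equation}

The next lemma is a version of Propositions~4.3 and~4.4 of \citet{vinayak}. We need its total variation bound to be free of factors of $n$, so we give a proof.

\begin{lemma}\label{lem:match}
Let $3\le k\le n+2$ be an integer, let $t\in[\frac14,\frac34]$, and put
\[
h=\frac18\sqrt{\frac kn}<\frac14,\qquad w=\frac h{k+2}\ge\frac1{16\sqrt{nk}} .
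\]
There are probability measures $G^\pm$ on $[t-h,t+h]$ and a $1$-Lipschitz function $g$ on $\R$, vanishing outside $(t-h,t+h)$, such that:
(i) $|g|\le w$ and $\int g\dd G^\pm=\pm w/2$;
(ii) the laws $\Pi^\pm=\int\mathrm{Ber}(\theta)^{\otimes n}\dd G^\pm(\theta)$ satisfy $\TV(\Pi^+,\Pi^-)\le2^{1-k}$, and they coincide if $k>n$.
\end{lemma}

\begin{proof}
Let $I$ be uniform on $\{0,\dots,k-1\}$. Put $V^+=\cos(2\pi I/k)$ and $V^-=\cos((2I+1)\pi/k)$, and let $G^\pm$ be the law of $t+hV^\pm$. The Chebyshev polynomials satisfy $\E T_j(V^\pm)=0$ for $1\le j<k$, and $T_k(V^\pm)=\pm1$. In particular, $V^+$ and $V^-$ have the same moments of order less than $k$, and $\E(V^\pm)^2=\frac12$. Define $g(t+hx)=w(1-x^2)T_k(x)$ for $|x|\le1$, and $g=0$ elsewhere. Since $|T_k|\le1$ and $(1-x^2)|T_k'(x)|\le k$ on $[-1,1]$, the function $g$ is $1$-Lipschitz and (i) holds.

Put $v=t(1-t)\ge3/16$. The density of $\mathrm{Ber}(\theta)^{\otimes n}$ with respect to $\mathrm{Ber}(t)^{\otimes n}$ at $\omega\in\{0,1\}^n$ is
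\[
\prod_{j=1}^n\Big(1+\frac{(\theta-t)(\omega_j-t)}v\Big)=\sum_{j=0}^n\frac{(\theta-t)^j}{v^j}\,e_j(\omega-t).
\]
Under $\mathrm{Ber}(t)^{\otimes n}$, the functions $e_j(\omega-t)$ are orthogonal with squared norms $\binom njv^j$. Integrating against $G^+-G^-$ removes the terms with $j<k$, which gives $\Pi^+=\Pi^-$ if $k>n$. In general, bounding the $L^1$ norm by the $L^2$ norm,
\[
4\,\TV(\Pi^+,\Pi^-)^2\le\sum_{j=k}^n\binom nj\frac{4h^{2j}}{v^j}\le4\sum_{j\ge k}\Big(\frac{ek}{12j}\Big)^j\le4\sum_{j\ge k}4^{-j}.
\]
This proves (ii).
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
We use Le Cam's two-point bound: if two parameters are at distance $\delta$ in a metric space and their data laws are within $\frac14$ in total variation, then every estimator has expected error at least $3\delta/8$ under one of them.

First apply Lemma~\ref{lem:match} with $t=\frac12$ and $k=\min\{n+2,\lceil3+\log_2N\rceil\}$. The data laws under $\bbP^{G^\pm}$ either coincide or are within $N2^{1-k}\le\frac14$. Testing against $g$ gives
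\[
\W_p(G^+,G^-)\ge\W_1(G^+,G^-)\ge w\ge c\Big(\frac1n+\frac1{\sqrt{n\log(eN)}}\Big).
\]
Next take $G=\mathrm{Ber}(\frac12)$ and $H=\mathrm{Ber}(\frac12+\eta)$ with $\eta=1/(5\sqrt N)$. Then $\W_p(G,H)=\eta^{1/p}\ge N^{-1/(2p)}/5$. Since $\chi^2(H\|G)=4\eta^2$, the data laws are within $\frac12((1+4\eta^2)^N-1)^{1/2}\le\frac14$.

By \eqref{eq:coin}, one of these two pairs gives meta-measures at distance at least $c\,r_p(N,n)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:inner}]
\emph{Step 1 (reduction to coins).} Since $\VSW_p\ge\VSW_1$, we may take $p=1$. Restrict to $\mu_i=\nu_{\theta_i}$, so that $\bbP_N=\bbP^{G_N}$ with $G_N=\frac1N\sum_i\delta_{\theta_i}$. Given $\widehat\bbQ$ and $\eta>0$, let $\bbP^{\widehat G}$ be a nearest point to $\widehat\bbQ$ in a finite $\eta$-net of $\{\bbP^G:G\in\mathcal P([0,1])\}$. By \eqref{eq:coin},
\[
\gamma_1\W_1(\widehat G,G_N)\le2\,\VSW_1(\widehat\bbQ,\bbP_N)+\eta .
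\]
It therefore suffices to find a prior on $(\theta_1,\dots,\theta_N)$ under which $\E\,\W_1(\widehat G,G_N)\ge c\,\eps_{N,n}$ for every estimator $\widehat G$.

\emph{Step 2 (the prior).} Let
\[
k=\min\big\{n+2,\ \lceil6+2\log_2(1+N/\sqrt n)\rceil\big\},
\]
with $h,w$ as in Lemma~\ref{lem:match}. The interval $[\frac14,\frac34]$ contains $J=\lfloor1/(4h)\rfloor\ge\sqrt{n/k}$ intervals of length $2h$ with disjoint interiors. Let $G_j^\pm$ and $g_j$ be given by the lemma on the $j$th interval. Split $\{1,\dots,N\}$ into $J$ classes, possibly empty, of sizes
\[
N_j\le1+N/J\le\sqrt k\,(1+N/\sqrt n).
\]
Draw independent uniform signs $\tau_j$. Given the signs, draw the $\theta_i$ independently, with law $G_j^{\tau_j}$ in class $j$. The data from different classes are independent. Hence the laws of the full data given $\tau_j=+1$ and given $\tau_j=-1$ either coincide or have total variation distance at most
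\begin{equation}\label{eq:tvcell}
N_j2^{1-k}\le2^{1-k/2}(1+N/\sqrt n)\le\tfrac14 .
\end{equation}

\emph{Step 3 (summing over intervals).} Put $V_j=\int g_j\dd G_N$ and $w_j=wN_j/N$. Only class $j$ contributes to $V_j$. So $|V_j|\le w_j$ and $\E_\pm V_j=\pm w_j/2$, where $\E_\pm$ is expectation given $\tau_j=\pm1$. Let $\widehat V_j$ be the point of $[-w_j,w_j]$ nearest to $\int g_j\dd\widehat G$. Every sum $\sum_j\pm g_j$ is $1$-Lipschitz, so
\[
\W_1(\widehat G,G_N)\ge\sum_j|\widehat V_j-V_j|.
\]
By \eqref{eq:tvcell}, $|\E_+\widehat V_j-\E_-\widehat V_j|\le w_j/2$. Therefore
\[
\E|\widehat V_j-V_j|\ge\tfrac12\big(\E_+(V_j-\widehat V_j)+\E_-(\widehat V_j-V_j)\big)\ge w_j/4 .
\]
Summing over $j$ gives $\E\,\W_1(\widehat G,G_N)\ge w/4\ge1/(64\sqrt{nk})\ge c\,\eps_{N,n}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plugin}]
The upper bound follows from \eqref{eq:pilot} and \eqref{eq:outer}. The lower bound $cN^{-1/(2p)}$ follows from Theorem~\ref{thm:main}. For the other term take $\bbP=\delta_{\nu_{1/2}}$, and let $\widehat\theta_i$ be the frequency of $y_1$ in group $i$. By \eqref{eq:coin},
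\[
\VSW_p(\widetilde\bbP_{N,n},\bbP)\ge\frac{\gamma_1}N\sum_i\big|\widehat\theta_i-\tfrac12\big|.
\]
Khintchine's inequality gives $\E|\widehat\theta_i-\frac12|\ge cn^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:distance}]
By \eqref{eq:field} and \eqref{eq:outer},
\[
\E\|\widehat q_\bbP-\cT(\bbP)\|^p_{L^p(\sigma\otimes\lambda)}\le C_p\,r_p(N,n)^p,
\]
and likewise for $\bbQ$. The upper bound follows from \eqref{eq:iso} and the triangle inequality.

This expectation is unchanged when $\sigma$ is replaced by the empirical measure $\sigma_L$ of $L$ slices drawn independently of the data. It remains to control $V_L=\|\cT(\bbP)-\cT(\bbQ)\|_{L^p(\sigma_L\otimes\lambda)}$, for which we follow \citet[Cor.~D.1]{akbari}. The variable $V_L^p$ is an average of $L$ i.i.d.\ terms with mean $\VSW_p^p(\bbP,\bbQ)$. Their second moment is at most $\VSW_{2p}^{2p}(\bbP,\bbQ)$, which is at most $C_p$ by Lemma~\ref{lem:tails}. Since $|x^{1/p}-y^{1/p}|\le|x-y|^{1/p}$ for $x,y\ge0$, we get $\E|V_L-\VSW_p(\bbP,\bbQ)|\le C_pL^{-1/(2p)}$.

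For the lower bound, let $\bbP',\bbP''$ be the pair found in the proof of the lower bound of Theorem~\ref{thm:main}. Apply Le Cam's bound to $(\bbP,\bbQ)=(\bbP',\bbP')$ and $(\bbP'',\bbP')$. The two target values differ by at least $c\,r_p(N,n)$. Exchanging the roles of $\bbP$ and $\bbQ$ gives the other term.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:moments}]
Such $\bbP$ and $\bbQ$ generate the same data law for every $N$. Theorem~\ref{thm:main} and the triangle inequality give $\VSW_p(\bbP,\bbQ)\le C_p\,r_p(N,n)$, and we let $N\to\infty$. For the lower bound, use \eqref{eq:coin} and Lemma~\ref{lem:match} with $k=n+2$.
\end{proof}

\end{document}
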